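# Lipschitz operators extend from graph measures to tokens in $W_p$, but not in $W_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Function graph transformers represent a function on $[0,1]^d$ by a measure on its graph, and a tokenization by a nearby discrete measure. We determine how stably tokens can be turned back into functions. Consider maps that send token measures into the closure of the graph measures and reproduce every graph measure up to an error $\varepsilon$. For $d\ge2$, their least Lipschitz constant in the Wasserstein distance $W_p$ has order
$$\min\{p^2/(p-1),\ \log(1/\varepsilon)\}.$$
For $d=1$ it is bounded. Thus in $W_1$, the usual metric for transformers, even the identity operator forces a logarithmic loss of stability on every architecture. Softmax function graph transformers attain this rate. For $1<p<\infty$, the closure of the graph measures is a Lipschitz retract of Wasserstein space, so every Lipschitz map from graph measures to a complete metric space extends to all token measures. These results show how far the extension lemma of Furuya, Mis, Dokmanić, de Hoop and Lassas can be generalized.

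## 1 Introduction

We study the stability of discretization-invariant operator learning. A model that accepts arbitrary point clouds should approximate the target operator on fine samplings. It should also change little when the sample points or their values are perturbed. We ask whether the second property can hold uniformly as the accuracy improves.

Furuya et al. [11] give a framework in which this question is precise. Let $\Omega=[0,1]^d$, with Lebesgue measure $\lambda$. A function $h:\Omega\to[-1,1]^n$ and its tokens are represented by
$$\gamma_h=(\mathrm{id},h)_\#\lambda,\qquad \mathbf M_N(h)=\frac1N\sum_{j=1}^N\delta_{(x_j,h(x_j))}.$$
A *function graph transformer* has an in-context map $(\mu,(x,y))\mapsto(x,\widehat h(\mu,x))$. It therefore turns any token measure $\mu$ into a function $\widehat h(\mu,\cdot)$.

This form is justified by an extension lemma [11, Lemma 1 and Appendix D]. Suppose that an operator $A$ satisfies
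$$\|A(h)-A(h')\|_\infty\le L_0W_1(\gamma_h,\gamma_{h'}),\qquad \operatorname{Lip}(A(h))\le L_1. \tag{1}$$
Then there is a map $\widehat h$ with $\widehat h(\gamma_h,\cdot)=A(h)$ that is $\sqrt nL_0$-Lipschitz in $\mu$ and $\sqrt nL_1$-Lipschitz in $x$. The proof applies McShane's formula to each scalar output value, which is why it needs the supremum norm.

Condition (1) excludes the identity operator. A more natural hypothesis is that $\gamma_h\mapsto\gamma_{A(h)}$ is Lipschitz, with inputs and outputs measured in the same metric, as they are when models are composed. We show that for $d\ge2$ this hypothesis does not give a stable extension in $W_1$, and we find the exact order of the loss. In $W_p$ with $1<p<\infty$ it does.

The loss comes from discretization invariance. If tokens are confined to the cell centers of a fixed regular grid, piecewise constant interpolation is a convolution of the token measure, and is 1-Lipschitz. The logarithm appears when the sample points may move.

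**Prior work.** Measure-theoretic transformers are universal for continuous in-context maps [10]. Their regularity was studied in [3, 4], and Lipschitz transformations of measures in [19]. Furuya, Murari and Schönlieb [12] approximate scalar Lipschitz in-context maps while preserving the constants. Their target is already Lipschitz on all measures, whereas an operator is given only on graph measures. Mis et al. [22] give a representation theorem for uniformly discretization-stable operators. Stability under input perturbations is among the open questions listed in [11].

The distance $W_p(\gamma_h,\gamma_{h'})$ is equivalent to the $TL^p$ distance of García Trillos and Slepčev [13]. Nearest-point projections onto measures with prescribed marginals are given by the shadows of Eckstein and Nutz [8]. Kim [17] proves their quantitative stability under regularity assumptions on Brenier potentials. Without such assumptions the nearest point cannot be chosen continuously in $W_2$: when two tokens with different values pass through each other, the regions assigned to them are exchanged. Brenier maps themselves are in general only Hölder stable [7], with sharp exponent $1/3$ according to a recent preprint [25]. We know of no earlier Lipschitz retraction onto the measures with Lebesgue first marginal.

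Logarithmic obstructions are classical in polynomial interpolation [9]. They also occur for embeddings of $W_1$ into $L^1$, by work of Kislyakov [18] and Naor and Schechtman [24], with sharp bounds in [14] and the work cited there. Those are obstructions to linear maps. Our problem in $W_1$ has no linear obstruction, and the lower bound depends on the positivity of measures (Remark 1).

Our proofs use several known ideas. Smoothing followed by a Moser flow [23, 5] is used for random matching in [1], and averaging the velocities of straight paths underlies rectified flows [21]. Our local discrepancy is a variant of Tolsa's $\alpha$-numbers [26], and our stopping radius is in the spirit of David and Semmes [6]. Averaging a nonlinear projection along a subspace goes back to Lindenstrauss [20], and the failure of projections onto gradients in the supremum norm to Henkin [16].

### Our contributions

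**1. A Lipschitz retraction.** For $1<p<\infty$, we retract Wasserstein space onto the closure of the graph measures. This gives an extension lemma for every complete target space, with a constant independent of $n$.

**2. Matching lower bounds.** We determine the optimal Lipschitz constant, up to a factor depending only on $d$, for all $1\le p<\infty$ and all small accuracies. No Lipschitz retraction exists in $W_1$ when $d\ge2$.

**3. Finitely many tokens.** For $d\ge2$, any method that recovers Hölder functions from $N$ movable tokens at an algebraic rate has $W_1$-Lipschitz constant at least $c\log N$.

**4. Optimal transformers.** Softmax function graph transformers attain the optimal order in $W_1$.

## 2 Graph measures and decoders

Let $Y=[-1,1]^n$, and give $X=\Omega\times Y$ the Euclidean metric. Let $\mathcal P$ be the set of probability measures on $X$, and let $\mathcal G=\{\gamma_h:h\in C(\Omega;Y)\}$. In each $W_p$, $1\le p<\infty$, the closure of $\mathcal G$ is the set of Young measures
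$$\overline{\mathcal G}=\{\mu\in\mathcal P:\ \pi_\#\mu=\lambda\},\qquad \pi(x,y)=x;$$
see Appendix A. We write
$$p^*=\max\{p,\ p/(p-1)\},\qquad 1^*=\infty.$$
Unless stated otherwise, $c,C>0$ depend only on $d$.

**Definition 1.** A *decoder* is a map $D:\mathcal P\to\overline{\mathcal G}$. It is *$\varepsilon$-accurate* in $W_p$ if $W_p(D\gamma_h,\gamma_h)\le\varepsilon$ for all $h\in C(\Omega;Y)$. We denote by $\Lambda_p(\varepsilon)$ the infimum of the $W_p$-Lipschitz constants of such decoders.

Any model that maps tokens to functions with values in $Y$ defines a decoder. For a function graph transformer it is
$$D_{\widehat h}(\mu)=\gamma_{\widehat h(\mu,\cdot)}. \tag{2}$$
This is the query mode of [11, Section 5.3], with the queries distributed according to $\lambda$. Allowing outputs in $\overline{\mathcal G}$ strengthens our lower bounds. It also makes the case $\varepsilon=0$ meaningful: a continuous $0$-accurate decoder is a retraction onto $\overline{\mathcal G}$.

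## 3 Stable decoders and extension of operators

The following theorem is proven in Appendix B.

**Theorem 1.** *For each $0<\varepsilon\le1/4$ there is a decoder $D_\varepsilon$ that, for all $1\le p<\infty$, is $\varepsilon$-accurate and satisfies*
$$W_p(D_\varepsilon\mu,D_\varepsilon\mu')\le C\min\{p^*,\log(1/\varepsilon)\}\,W_p(\mu,\mu').$$
*There is also a retraction $D_0:\mathcal P\to\overline{\mathcal G}$ that is $Cp^*$-Lipschitz for every $1<p<\infty$. If $d=1$, all these maps are $C$-Lipschitz for every $1\le p<\infty$.*

The decoder moves positions and leaves values unchanged. Each token first travels in a random direction, until it reaches a scale at which the sampling is nearly uniform around it. It then follows a deterministic flow that makes the positions exactly uniform. The derivative of this procedure is one singular integral plus terms that are bounded on every $L^p$.

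**Corollary 1.** *Let $1<p<\infty$. Every $L_0$-Lipschitz map from $(\mathcal G,W_p)$ to a complete metric space has a $Cp^*L_0$-Lipschitz extension to $(\mathcal P,W_p)$. If $d=1$, this holds for all $1\le p<\infty$ with constant $CL_0$.*

*Proof.* Extend the map to $\overline{\mathcal G}$ by continuity and compose with $D_0$. ∎

For example, take as target the set of $L_1$-Lipschitz functions $\Omega\to Y$. It is compact in the supremum norm, and hence in every $L^r$ and $H^{-s}$ norm, $s\ge0$. Suppose that (1) holds with $W_p$ in place of $W_1$ and with any of these norms on the left. Corollary 1 then gives a function graph transformer that represents $A$ exactly, is $L_1$-Lipschitz in $x$, and is $Cp^*L_0$-Lipschitz in $\mu$ for that norm. So for $p>1$, the extension lemma needs neither the supremum norm nor the factor $\sqrt n$.

## 4 Lower bounds for decoders

### 4.1 The optimal Lipschitz constant

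We allow an additive error in the Lipschitz condition, so that the result also applies to finitely many tokens. The proof is in Appendix C.

**Theorem 2.** *Let $d\ge2$, $1\le p<\infty$ and $0<\varepsilon\le1/4$. Suppose that a decoder $D$ is $\varepsilon$-accurate in $W_p$ and that*
$$W_p(D\mu,D\mu')\le\Lambda W_p(\mu,\mu')+\varepsilon\qquad\text{for all }\mu,\mu'\in\mathcal P.$$
*Then $\Lambda\ge c\min\{p^*,\log(1/\varepsilon)\}$.*

**Corollary 2.** *For $d\ge2$, $1\le p<\infty$ and $0\le\varepsilon\le1/4$,*
$$c\min\{p^*,\log(1/\varepsilon)\}\le\Lambda_p(\varepsilon)\le C\min\{p^*,\log(1/\varepsilon)\}.$$

This combines Theorems 1 and 2. In particular $\Lambda_1(0)=\infty$. Applied to the inclusion $\mathcal G\to\overline{\mathcal G}$, it shows that Corollary 1 fails for $p=1$, $d\ge2$, and that its constant has the right order as $p\to1$ and as $p\to\infty$.

To prove Theorem 2, we take a function with a different value on each of many small cells and displace its sample points. A decoder must accept divergence-free displacements, since to first order they produce graph measures. It must correct displacements that compress the points. We show that the correction cannot depend stably on the location of the compression.

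**Remark 1.** The affine map $\mu\mapsto\mu-(\pi_\#\mu-\lambda)\otimes\delta_0$ fixes $\overline{\mathcal G}$, produces the marginal $\lambda$, and is 2-Lipschitz in the norm that induces $W_1$. Its values are signed measures. Any proof for $p=1$ must therefore use positivity. Ours does so through the superharmonicity of $\log(1/|x|)$.

### 4.2 Finitely many tokens

The obstruction persists for finite inputs and on compact classes of functions. Let $\mathcal P_N\subset\mathcal P$ consist of the measures $\frac1N\sum_{j=1}^N\delta_{z_j}$.

**Corollary 3.** *Let $d\ge2$, $0<\alpha<1$ and $\beta>0$. Let $x_1,\dots,x_N\in\Omega$ satisfy $W_1(\frac1N\sum_j\delta_{x_j},\lambda)\le N^{-\beta}$. Suppose that $D:\mathcal P_N\to\overline{\mathcal G}$ is $\Lambda$-Lipschitz in $W_1$, and that*
$$W_1(D\mathbf M_N(h),\gamma_h)\le N^{-\beta}$$
*for every $h:\Omega\to Y$ with $\alpha$-Hölder seminorm at most one. Then $\Lambda\ge c\log N$ for $N\ge N_0$, where $c$ and $N_0$ depend on $d,n,\alpha,\beta$.*

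The proof is in Appendix C.3. Since $W_1(\gamma_g,\gamma_h)\le\|g-h\|_{L^1}$, accuracy in $L^1$ is sufficient for the hypothesis.

## 5 Optimal stability of function graph transformers

We use the layers of [11, Section 4]. They keep the coordinate $x$ fixed and update the other coordinates by softmax attention with a linear skip term, or by a pointwise MLP. We take ReLU MLPs and do not restrict the hidden dimension. The next result is proven in Appendix D.

**Proposition 1.** *Let $D$ be a decoder that is $\Lambda$-Lipschitz in $W_1$, and let $\delta>0$. There is a softmax function graph transformer, with one nontrivial attention layer, such that*
$$\sup_{\mu\in\mathcal P}W_1(D_{\widehat h}\mu,D\mu)\le\delta,\qquad \operatorname{Lip}(D_{\widehat h})\le(d+n)\Lambda+\delta.$$

**Theorem 3.** *Let $A:C(\Omega;Y)\to C(\Omega;Y)$ satisfy $W_1(\gamma_{A(h)},\gamma_{A(h')})\le L_0W_1(\gamma_h,\gamma_{h'})$, with $L_0>0$. For $0<\varepsilon\le1/4$ there is a softmax function graph transformer with*
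$$\sup_hW_1(D_{\widehat h}\gamma_h,\gamma_{A(h)})\le L_0\varepsilon,\qquad \operatorname{Lip}(D_{\widehat h})\le CnL_0\log(1/\varepsilon).$$
*If $d=1$, the logarithm can be omitted. If $d\ge2$ and $A$ is the identity, every decoder with error at most $\varepsilon$ has Lipschitz constant at least $c\log(1/\varepsilon)$.*

*Proof.* Extend $\gamma_h\mapsto\gamma_{A(h)}$ by continuity to $\overline A:\overline{\mathcal G}\to\overline{\mathcal G}$. Apply Proposition 1 to $\overline A\circ D_{\varepsilon/2}$ with $\delta=L_0\varepsilon/2$. The last claim follows from Theorem 2. ∎

## 6 Conclusions

All the distances $W_p$ give the same notion of convergence under refinement of a tokenization, but they differ in the stability they permit. For $1<p<\infty$, Lipschitz operators always extend from graph measures to tokens. In $W_1$ and dimension at least two, accuracy $\varepsilon$ costs a factor of order $\log(1/\varepsilon)$ in the worst case, and softmax transformers achieve that order.

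The results have some limitations. We work on the cube and do not bound the size of the transformers. Our retraction takes values in Young measures, and we convert it into single-valued networks with Lipschitz control only for $p=1$. The counterexample in $W_1$ has target $\overline{\mathcal G}$. It does not decide whether Banach-space-valued maps always extend, or whether the factor $\sqrt n$ in [11] is needed when $p=1$ and $d\ge2$.

## A Basic notions

We write $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$. Balls $B(x,t)$ are closed, and a convolution kernel $\phi$ is rescaled by $\phi_t=t^{-d}\phi(\cdot/t)$. By Kantorovich–Rubinstein duality, $W_1(\mu,\mu')$ is the supremum of $\langle\mu-\mu',\varphi\rangle$ over 1-Lipschitz $\varphi$.

The description of $\overline{\mathcal G}$ is standard. The condition $\pi_\#\mu=\lambda$ is closed. Conversely, given such a $\mu$, partition $\Omega$ and $Y$ into small cubes $Q$ and $Y_j$. Divide each $Q$ into slabs of volumes $\mu(Q\times Y_j)$, and let $h$ equal the center of $Y_j$ on the $j$th slab. Then $\gamma_h$ is close to $\mu$. Finally, mollify $h$ and use $W_p(\gamma_h,\gamma_{h'})\le\|h-h'\|_{L^p}$.

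We use three further known results.

**Schur's test.** If a nonnegative kernel has integral at most $C$ in each variable separately, then its integral operator and the transpose have norm at most $C$ on every $L^p$.

**Calderón–Zygmund theorem** [15, Theorem 5.3.3]. Suppose that $\mathcal K\in C_c^\infty(\mathbb R^d)$ satisfies $|\widehat{\mathcal K}|\le1$, $|\mathcal K(x)|\le|x|^{-d}$ and $|\nabla\mathcal K(x)|\le|x|^{-d-1}$. Then convolution with $\mathcal K$ has norm at most $Cp^*$ on $L^p(\mathbb R^d)$, $1<p<\infty$.

**ReLU representation** [2, Theorem 2.1]. Every continuous piecewise affine function with finitely many pieces is computed exactly by a ReLU network.

## B Proof of Theorem 1

### B.1 Reduction to the torus

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with uniform measure $\lambda$. Fix $0<\varepsilon\le1/4$. In this appendix, $\Lambda=\min\{p^*,\log(1/\varepsilon)\}$ if $d\ge2$, and $\Lambda=1$ if $d=1$.

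**Proposition 2.** *There are a random vector $\xi\in B(0,1)$ and continuous maps $S_\nu:\mathbb T\times B(0,1)\to\mathbb T$, one for each probability measure $\nu$ on $\mathbb T$, with the following properties. Here $Z$ and $(Z_0,Z_1)$ are independent of $\xi$.*

*(a) If $Z\sim\nu$, then $S_\nu(Z,\xi)\sim\lambda$.*

*(b) $S_\lambda(x,\xi)=x+\varepsilon\xi$.*

*(c) If $Z_0\sim\nu_0$ and $Z_1\sim\nu_1$, then for $1\le p<\infty$,*
$$\big\|\operatorname{dist}\big(S_{\nu_0}(Z_0,\xi),S_{\nu_1}(Z_1,\xi)\big)\big\|_{L^p}\le C\Lambda\,\|\operatorname{dist}(Z_0,Z_1)\|_{L^p}.$$

This implies Theorem 1 as follows. Given $(x,y)\sim\mu$, put $Z=\frac12(\pm x_1,\dots,\pm x_d)$ with independent uniform signs, and let $\nu$ be the law of $Z$. The map $\mathrm{fold}(z)=(2\operatorname{dist}(z_i,\mathbb Z))_{i\le d}$ is 2-Lipschitz, sends $Z$ to $x$, and sends the uniform measure on $\mathbb T$ to that on $\Omega$.

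Apply Proposition 2 with $\varepsilon/2$, and let $D_\varepsilon\mu$ be the law of $(\mathrm{fold}(S_\nu(Z,\xi)),y)$. By (a) this is a decoder, and by (b) it is $\varepsilon$-accurate. For the Lipschitz bound, apply (c) to an optimal coupling of $\mu$ and $\mu'$, using the same signs for both.

The maps $D_\varepsilon$ are uniformly Lipschitz on the compact space $(\mathcal P,W_2)$. By the Arzelà–Ascoli theorem, they converge along some sequence $\varepsilon\to0$ to a retraction $D_0$. The bounds for all $p$ pass to the limit.

### B.2 Setting and notation

We identify measures and functions on $\mathbb T$ with periodic ones on $\mathbb R^d$. Integrals against kernels are taken over $\mathbb R^d$, and $L^p$ norms over one period.

Let $T=d$. Choose a smooth even probability density $\phi$, supported in $B(0,1)$, such that $\phi_T$ is the convolution of $\mathbf 1_{[-1/2,1/2]^d}$ with an even mollifier. Let $\xi$ have density $\phi$. Put $\psi(x)=x\phi(x)$, let $\kappa$ be the Jacobian matrix of $\psi$, and define
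$$\rho_t=\phi_t*\nu,\qquad j_t=\psi_t*\nu,\qquad b_t=j_t/\rho_t\quad\text{where }\rho_t>0.$$
Then $\rho_t$ is the density of $Z+t\xi$, and $b_t$ is the conditional mean of $\xi$ given $Z+t\xi$. We have $|b_t|\le1$ and $\rho_T=1$.

Define the local discrepancy
$$a(t,x)=\sup_g\ t^{-d}\left|\int g\Big(\frac{y-x}t\Big)\,d(\nu-\lambda)(y)\right|,$$
where $g$ ranges over the 1-Lipschitz functions supported in $B(0,2)$. There is $C_0=C_0(d)$ such that
$$|\rho_t-1|+|j_t|+t|\nabla\rho_t|+t|\nabla j_t|\le C_0\,a(t,x)\quad\text{on }B(x,t).$$
Put $\alpha=\min\{1,2C_0a\}$ and $q=2d+1$. The stopping radius is
$$r(x)=\max\left\{\varepsilon,\ \sup_{\varepsilon\le t\le T,\ x'\in\mathbb R^d}\ t\,\alpha(t,x')^2\Big(1+\frac{|x-x'|}{2qt}\Big)^{-q}\right\}. \tag{3}$$

### B.3 Auxiliary lemmas

**Lemma 1.** *The function $r$ is $\frac12$-Lipschitz and takes values in $[\varepsilon,T]$. Moreover:*

*(i) If $r(x)<t\le T$, then on $B(x,t)$,*
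$$|\rho_t-1|+|j_t|+t|\nabla\rho_t|+t|\nabla j_t|\le\tfrac12(r(x)/t)^{1/2}.$$

*(ii) If $t\ge r(x)$, then $\nu(B(x,t))\le Ct^d$.*

*(iii) For all $x,y$, we have $r(y)\ge r(x)^{q+1}(r(x)+|x-y|)^{-q}$.*

*Proof.* Each term in (3) is $\frac12$-Lipschitz in $x$ and is at most $t$. This gives the first assertion.

For (i), taking $x'=x$ gives $\alpha(t,x)\le(r(x)/t)^{1/2}<1$, so $C_0a=\alpha/2$.

For $r(x)<t\le T$, claim (ii) follows by testing with $g=(2-|\cdot|)_+$. For $t>T$ it follows from periodicity, and for $t=r(x)$ from monotonicity in $t$.

For (iii), suppose that a term has value $v>0$ at $x$. Since $t\ge v$, its value at $y$ is at least $v(1+|x-y|/v)^{-q}$. Let $v\uparrow r(x)$. If $r(x)=\varepsilon$, the claim is immediate. ∎

Define
$$k(x,y)=\frac{r(x)^{1/2}}{(r(x)+|x-y|)^{d+1/2}},\qquad \mathcal Mv(x)=\int k(x,y)v(y)\,d\nu(y),$$
and
$$\mathcal Hv(x)=\sup_{t_0}\left|\int_{t_0}^T\!\!\int\kappa_t(x-y)v(y)\,d\nu(y)\,\frac{dt}t\right|.$$
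The supremum is over $t_0\in[\varepsilon,T]$ with $r(x)/2\le t_0\le2r(x)$.

**Lemma 2.** *For $1\le p<\infty$, the operator $\mathcal M$ and its transpose $\mathcal M^*$ have norm at most $C$ on $L^p(\nu)$. Also, $\|\mathcal Hv\|_{L^p(\nu)}\le C\Lambda\|v\|_{L^p(\nu)}$.*

*Proof.* **Step 1: The operator $\mathcal M$.** Summing Lemma 1(ii) over dyadic annuli gives $\int k(x,y)\,d\nu(y)\le C$.

For the other variable, put $t=r(x)+|x-y|$, which is comparable to $r(y)+|x-y|$. Lemma 1(iii) says that $(r(x)/t)^{q+1}\le r(y)/t$. Hence
$$k(x,y)\le(r(y)/t)^{1/(2q+2)}\,t^{-d}.$$
Summing over annuli around $y$ gives $\int k(x,y)\,d\nu(x)\le C$, and Schur's test applies.

**Step 2: A convolution operator.** Let $H$ be convolution with $\mathcal K=\int_\varepsilon^T\kappa_t\,dt/t$. We claim that $H$ has norm at most $C\Lambda$ on $L^p(\lambda)$.

First, $\|\mathcal K\|_{L^1(\mathbb R^d)}\le C\log(1/\varepsilon)$. Second, $\kappa$ is smooth, compactly supported and has integral zero. Therefore $\mathcal K/C$ satisfies the hypotheses of the Calderón–Zygmund theorem, uniformly in $\varepsilon$. The resulting bound transfers to periodic functions because $\mathcal K$ is supported in $B(0,T)$. Finally, if $d=1$, then $\kappa_t/t=-\partial_t\phi_t$, so $\mathcal K=\phi_\varepsilon-\phi_T$ has $L^1$ norm at most 2.

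**Step 3: Comparison.** Put
$$Ev(x)=\int\phi_{r(y)}(x-y)v(y)\,d\nu(y).$$
On the support of this kernel, $r(x)$ and $r(y)$ are comparable. By Lemma 1(ii) and Schur's test, $E:L^p(\nu)\to L^p(\lambda)$ and $E^*:L^p(\lambda)\to L^p(\nu)$ have norm at most $C$.

The kernel of $E^*HE$ is $(\eta*\mathcal K)(x-y)$, where $\eta=\phi_{r(x)}*\phi_{r(y)}$. Both $\kappa_t(x-y)$ and $(\eta*\kappa_t)(x-y)$ vanish unless $|x-y|\le t+r(x)+r(y)$, which forces $|x-y|\le2t+4r(x)$. We also have
$$|\eta*\kappa_t|\le Ct\,r(x)^{-d-1},\qquad |\eta*\kappa_t-\kappa_t|\le C(r(x)+r(y))\,t^{-d-1}.$$
The first bound uses $\int\kappa=0$ and $|\nabla\eta|\le Cr(x)^{-d-1}$. The second uses $|\nabla\kappa_t|\le Ct^{-d-1}$.

Apply the first bound for $t\le t_0$ and the second for $t\ge t_0$. This gives
$$\left|(\eta*\mathcal K)(x-y)-\int_{t_0}^T\kappa_t(x-y)\frac{dt}t\right|\le\frac{C(r(x)+r(y))}{(r(x)+|x-y|)^{d+1}}\le C\big(k(x,y)+k(y,x)\big).$$
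Thus $\mathcal Hv\le|E^*HEv|+C(\mathcal M+\mathcal M^*)|v|$, and Steps 1 and 2 finish the proof. ∎

### B.4 Proof of Proposition 2

**Step 1: Definition of $S_\nu$.** Let $\mathcal R=\{(t,x):r(x)\le t\le T\}$. By Lemma 1(i), continuity and $\rho_T=1$, we have $\rho_t\ge1/2$ on $\mathcal R$. So $b$ is smooth near $\mathcal R$.

Along a curve $P(t)$ of speed at most one, $t-r(P(t))$ is strictly increasing. Hence the flow $\Phi_{t\to T}$ of $b$ is defined from every point of $\mathcal R$. For the same reason, the equation
$$t_0=r(x+t_0\xi)$$
has a unique solution $t_0\in[\varepsilon,T]$. It satisfies $\frac23r(x)\le t_0\le2r(x)$. Define
$$S_\nu(x,\xi)=\Phi_{t_0\to T}(x+t_0\xi).$$
If $\nu=\lambda$, then $r=\varepsilon$ and $b=0$, which proves (b).

**Step 2: The law of the output.** For a smooth periodic function $g$, set $G(t,x)=g(\Phi_{t\to T}(x))$. Then $\partial_tG+b\cdot\nabla G=0$ on $\mathcal R$. Differentiating $G$ along the straight ray gives
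$$g(Z+T\xi)-g(S_\nu(Z,\xi))=\int_0^T\big[\mathbf 1_{\mathcal R}\,(\xi-b)\cdot\nabla G\big](t,Z+t\xi)\,dt.$$
The expectation of the right side is $\int_{\mathcal R}(j_t-\rho_tb_t)\cdot\nabla G\,dx\,dt=0$. Since $Z+T\xi\sim\lambda$, this proves (a).

**Step 3: Variation of the radius.** Lift $Z_0,Z_1$ to $\mathbb R^d$ so that $V=Z_1-Z_0$ has length $\operatorname{dist}(Z_0,Z_1)\le\sqrt d$. Put $Z_s=Z_0+sV$. Let $\nu_s$ be its law on $\mathbb T$, and let $r_s$ be the corresponding radius.

Fix $s$, omit it from the notation, and set
$$v(y)=\mathbb E[V\mid Z=y],\qquad \bar v(y)=\mathbb E[\,|V|\mid Z=y],\qquad y\in\mathbb T.$$
Both have $L^p(\nu)$ norm at most $\|V\|_{L^p}$.

Suppose that $|s'-s|\sqrt d\le\varepsilon\le t$. By the definition of $a$, passing from $s$ to $s'$ changes $\alpha(t,x')$ by at most
$$C|s'-s|\,t^{-d-1}\int_{B(x',3t)}\bar v\,d\nu.$$
Since $q/2=d+1/2$, the square root of the corresponding term in (3) changes by at most
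$$C|s'-s|\int(t+|x-y|)^{-d-1/2}\,\bar v(y)\,d\nu(y).$$
Terms with $t<r_s(x)/2$ are smaller than $r_s(x)/2$ for every $s'$, so they do not affect the supremum when $s'$ is near $s$. Consequently,
$$\limsup_{s'\to s}\frac{|r_{s'}(x)-r_s(x)|}{|s'-s|}\le C\mathcal M\bar v(x). \tag{4}$$

The right side is bounded uniformly in $s$ and $x$. So $r_s(x)$ is Lipschitz in $s$, and so is the time $t_0=t_0(s)$ belonging to $(Z_s,\xi)$. The flow is smooth in $(s,t,x)$ near the compact set $\{r_s(x)\le t\le T\}$. Hence the lifted output $O_s=S_{\nu_s}(Z_s,\xi)$ is also Lipschitz in $s$.

Let a dot denote $\partial_s$, at a point where $t_0$ is differentiable. We have $k(Z+t_0\xi,y)\le Ck(Z,y)$, because $r(Z+t_0\xi)=t_0$ is comparable to $r(Z)$. The equation for $t_0$ and (4) give $|\dot t_0|\le C\mathcal M\bar v(Z)+\frac12(|V|+|\dot t_0|)$. Therefore
$$|\dot t_0|\le|V|+C\mathcal M\bar v(Z). \tag{5}$$

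**Step 4: Variation of the trajectory.** For $t_0<t\le T$, let $P(t)$ be the flow line starting from $Z+t_0\xi$. Put $J(t)=\nabla\Phi_{t\to T}(P(t))$ and $\beta(t)=(t_0/t)^{1/2}$. Lemma 1(i), centered at $Z+t_0\xi$, gives
$$|\rho_t-1|+|b_t|+t|\nabla b_t|\le C\beta(t)\quad\text{at }P(t).$$
Integration and Gronwall's inequality yield
$$|J(t)-I|\le C\beta(t),\qquad |P(t)-Z|\le\min\{t,\ Ct\beta(t)\}. \tag{6}$$
By variation of constants,
$$\dot O=J(t_0)\Big[V+\big(\xi-b_{t_0}(P(t_0))\big)\dot t_0\Big]+\int_{t_0}^TJ(t)\,\dot b_t(P(t))\,dt. \tag{7}$$
Here $\dot b_t=(\partial_sj_t-b_t\dot\rho_t)/\rho_t$, and
$$\partial_sj_t(x)=-\frac1t\int\kappa_t(x-y)v(y)\,d\nu(y).$$

On $B(Z,t)$ we have
$$|\dot\rho_t|+|\partial_sj_t|+t|\nabla\partial_sj_t|\le Ct^{-d-1}\int_{B(Z,2t)}\bar v\,d\nu.$$
Together with (6), this gives
$$\big|J(t)\dot b_t(P(t))-(\partial_sj_t)(Z)\big|\le Ct_0^{1/2}\,t^{-d-3/2}\int_{B(Z,2t)}\bar v\,d\nu.$$
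The integral of the right side over $t\ge t_0$ is at most $C\mathcal M\bar v(Z)$. Using (5) and (7), we obtain
$$|\dot O|\le C|V|+C\mathcal M\bar v(Z)+\mathcal Hv(Z).$$
By Lemma 2, the right side has $L^p$ norm at most $C\Lambda\|V\|_{L^p}$, for each $s$. Integrating over $s\in[0,1]$ and using Minkowski's inequality proves (c). ∎

## C Proofs in Section 4

### C.1 Setting and notation

Let $D$ be as in Theorem 2. The constant functions $\pm e_1$ give $2\le2\Lambda+3\varepsilon$, so $\Lambda\ge1/2$.

Put $k=d+4$. For an integer $m\ge m_0(d)$, let $\tau=m^{-3d-6}$. We will prove that
$$\log m\le C\Lambda\qquad\text{whenever}\qquad \log m\le p^*\ \text{ and }\ m^{k(d+1)}\varepsilon\le\tau. \tag{8}$$
The theorem follows by taking the largest such $m$. If there is none, it follows from $\Lambda\ge1/2$. We may assume that $\Lambda\le m$.

Move the center of $X$ to the origin. Multiply all lengths by $m^k$ and all masses by $m^{kd}$. Then $\lambda$ becomes Lebesgue measure on a cube of side $m^k$, and $W_p$ is multiplied by $m^{k+kd/p}$. In these units the hypotheses hold with $\tau$ in place of $\varepsilon$. The triangle inequality gives
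$$W_p(D\mu,\mu)\le(\Lambda+1)\operatorname{dist}_{W_p}(\mu,\mathcal G)+2\tau. \tag{9}$$

**The inputs.** For $b\in\mathbb Z^d\cap[-3m,3m]^d$, choose values $y_b$ on the first coordinate axis, at distance at least $2m^2$ from each other and from $0$. We can arrange $|y_b|\le Cm^{d+2}\le m^k$. Let $h_0=y_b$ on the unit cell centered at $b$, and let $h_0=0$ outside these cells. For a vector field $v$, put
$$\mu_v=(\mathrm{id}+\tau v,\ h_0)_\#\lambda.$$
Then $W_p(\mu_v,\mu_{v'})\le\tau\|v-v'\|_{L^p}$.

All fields used below are supported in $[-2m,2m]^d$ and satisfy $\|v\|_{C^1}\le Cm^{d+2}$. In particular $\tau|v|\le1/2$, so every $(x,y)\in\operatorname{supp}\mu_v$ satisfies
$$\text{either }\ y=y_b\text{ and }|x-b|\le d\text{ for some }b,\qquad\text{or }\ y=0\text{ and }|x|_\infty\ge3m. \tag{10}$$

**A logarithm and a bounded matrix field.** Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes outside $[1,m]$, increases on $[1,2]$, equals one on $[2,m/2]$, and satisfies $|\chi'(s)|\le C/s$. Set
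$$U(x)=\int_{|x|}^\infty\chi(s)\frac{ds}s,\qquad K(x)=\frac{\chi(|x|)}{d-1}\Big(I-\frac{x\otimes x}{|x|^2}\Big).$$
This is where $d\ge2$ is needed. Both are smooth and supported in $B(0,m)$, and $|K|+|\nabla K|+|\nabla^2U|\le C$. If $K_i$ denotes the $i$th row of the symmetric matrix $K$, direct calculation gives
$$\operatorname{div}K_i=\partial_iU,\qquad \Delta U=-\frac{\chi'(|x|)}{|x|}-\frac{(d-2)\chi(|x|)}{|x|^2}\le\frac C{m^2}. \tag{11}$$
Also, $0\le U\le\min\{\log m,\log_+(m/|x|)\}$, so $\int U\le Cm^d$. On $B(0,2d)$ we have $U\ge\log m-C$.

Let $\omega$ be a smooth radial probability density supported in $B(0,1)$, and let $\omega_m=m^{-d}\omega(\cdot/m)$. Define functions $f,g$ and a matrix field $F$ as follows.

| Range | $f$ | $F$ | $g$ |
|---|---|---|---|
| $p\le2$ | $\omega_m-\omega$ | $fI$ | $U$ |
| $p>2$ | $(\int U)\,\omega_m-U$ | $(\int U)\,\omega_mI-K$ | $\omega$ |

In both cases $f$ is radial, $\int f=0$, $\operatorname{div}F_i=\partial_if$, and $\|F\|_{L^p}\le C$. For $p>2$, the last bound uses $m^{d/p}\le e^d$. Moreover,
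$$\int f(x-a)g(x-z)\,dx\le-\log m+C\qquad\text{if }|a-z|_\infty\le1. \tag{12}$$

The radial field $V(x)=x\int_0^1f(sx)s^{d-1}ds$ satisfies $\operatorname{div}V=f$ and is supported in $B(0,m)$. For $p\le2$ we have $|V|\le C(1+|x|)^{1-d}$, and for $p>2$ we have $|V|\le Cm$. In both cases
$$\|V\|_{L^p}+\|V\|_{C^1}\le Cm.$$

**Test functions.** If $p\le2$, call every 1-Lipschitz function on $X$ *admissible*. If $p>2$, require in addition that it vanish for $x$ outside some ball of radius $4d$. Let $\|\sigma\|_*$ be the supremum of $|\langle\sigma,\varphi\rangle|$ over admissible $\varphi$.

For any two measures $\mu,\mu'$ of the form $\mu_v$ or $D\mu_v$,
$$\|\mu-\mu'\|_*\le CW_p(\mu,\mu'). \tag{13}$$
To see this, apply Hölder's inequality to an optimal coupling. If $p\le2$, the total mass contributes the factor $m^{kd/p^*}\le e^{kd}$. If $p>2$, only pairs with an endpoint over the given ball contribute, and their mass is at most $C$.

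### C.2 Proof of Theorem 2

**Step 1: Divergence-free displacements.** For $a\in\mathbb Z^d\cap[-m,m]^d$, put $v_a=V(\cdot-a)$. For each edge $e=(a,a+e_i)$ of this grid, define
$$w_e=-\int_0^1F_i(\cdot-a-se_i)\,ds,\qquad u_e=v_{a+e_i}-v_a-w_e.$$
Then $\|w_e\|_{L^p}\le C$ and $\operatorname{div}u_e=0$.

Let $u=\sum_en_eu_e$ with $0\le n_e\le m+1$, so that $\|u\|_{C^1}\le Cm^{d+2}$. The time-$\tau$ flow $\Phi$ of $u$ preserves $\lambda$. It differs from $\mathrm{id}+\tau u$ by at most $C\tau^2m^{2d+4}$, and only on $[-2m,2m]^d$. Hence
$$W_p(\mu_u,\gamma_{h_0\circ\Phi^{-1}})\le C\tau^2m^{3d+4}\le\tau. \tag{14}$$
Since $\gamma_{h_0\circ\Phi^{-1}}\in\overline{\mathcal G}$, estimate (9) gives
$$W_p(D\mu_{u+v},\mu_{u+v})\le C\Lambda\tau m\qquad\text{for }v=v_a\text{ or }v=v_a+w_e. \tag{15}$$

**Step 2: Averaged corrections.** Let the $n_e$ be independent and uniform on $\{1,\dots,m\}$. Define
$$\Sigma(v)=\tau^{-1}(D\mu_v-\mu_v),\qquad \sigma_a=\mathbb E\,\Sigma(u+v_a).$$
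By (13) and (15), $\|\sigma_a\|_*\le C\Lambda m$.

For $e=(a,a+e_i)$, we have $\sigma_{a+e_i}=\mathbb E\,\Sigma(u+u_e+v_a+w_e)$. The laws of $u+u_e$ and $u$ are at total variation distance at most $1/m$. By (15), replacing the first by the second changes the expectation by at most $C\Lambda$ in $\|\cdot\|_*$. Removing $w_e$ changes it by at most $C\Lambda$, by the Lipschitz hypothesis and (13). Hence $\|\sigma_{a+e_i}-\sigma_a\|_*\le C\Lambda$.

Interpolate $\sigma_a$ multilinearly to $\sigma_z$, $z\in[-m,m]^d$. Then
$$\|\sigma_z\|_*\le C\Lambda m,\qquad \|\partial_{z_i}\sigma_z\|_*\le C\Lambda\quad\text{a.e.} \tag{16}$$

Since $D\mu_v$ has first marginal $\lambda$, Taylor's formula gives
$$\langle\Sigma(v),g(x-z)\rangle=\frac1\tau\int\big[g(x-z)-g(x+\tau v(x)-z)\big]dx=\int g(x-z)\operatorname{div}v\,dx+O(\tau m^{3d+4}).$$
Now $\operatorname{div}(u+v_a)=f(\cdot-a)$. By (12),
$$\langle\sigma_z,g(x-z)\rangle\le-\log m+C. \tag{17}$$

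In Steps 3 and 4 we construct a vector field $\varphi(z;x,y)$, smooth in $z$, with two properties for every $z\in[-m,m]^d$. Each component of $\varphi(z;\cdot)/C$ is admissible, and
$$\langle\sigma_z,\ g(x-z)+\operatorname{div}_z\varphi\rangle\ge-C\Lambda. \tag{18}$$

**Step 3: The test field for $p\le2$.** Define the line integrals
$$I_b(z,x)=\int_0^1K\big(b+s(x-b)-z\big)(x-b)\,ds.$$
They satisfy $|I_b|\le C\min\{|x-b|,m\}$ and $|\nabla_xI_b|\le C(1+|x-b|)$. By (11) and the symmetry of $K$,
$$\operatorname{div}_zI_b=U(b-z)-U(x-z).$$

To obtain a uniform Lipschitz bound, we smooth the endpoint $x$ at a scale comparable to its distance from $b$. Let $\zeta$ have density $\omega$, and put
$$t_b(x)=(|x-b|-d)_+,\qquad \varphi_b(z,x)=\mathbb E\,I_b\big(z,x+t_b(x)\zeta\big).$$
Then $\varphi_b$ is $C$-Lipschitz in $x$. For $|x-b|\le2d$, this follows from the gradient bound on $I_b$. For $|x-b|\ge2d$, write
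$$\varphi_b(z,x)=\int\omega_{t_b(x)}(x'-x)\,I_b(z,x')\,dx'.$$
The $x$-gradient of this kernel has $L^1$ norm at most $C/t_b$, while $|I_b|\le Ct_b$ on its support.

Let $\theta_b(y)=(1-|y-y_b|/m^2)_+$. At most one of these functions is nonzero at any $y$. Since $|\varphi_b|\le Cm$, the field
$$\varphi(z;x,y)=\sum_b\theta_b(y)\varphi_b(z,x)$$
is $C$-Lipschitz in $(x,y)$.

There is $C_1=C_1(d)$ such that, for all $x$ and all $t\ge0$,
$$\mathbb E\,U(x+t\zeta)\le U(x)+C_1\min\{t/m,1\}. \tag{19}$$
For $t\le m$, this holds because $\zeta$ is radial and $U-C|x|^2/m^2$ is superharmonic by (11). For $t\ge m$, the left side is at most $Ct^{-d}\int U\le C$.

Set
$$\Xi(x,y)=\sum_b\theta_b(y)\big[C_1\min\{t_b(x)/m,1\}-U(b-z)\big],\qquad \Psi=U(x-z)+\operatorname{div}_z\varphi+\Xi.$$
Then
$$\Psi=\Big(1-\sum_b\theta_b\Big)U(x-z)+\sum_b\theta_b\Big[U(x-z)-\mathbb E\,U(x-z+t_b\zeta)+C_1\min\{t_b/m,1\}\Big].$$
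By (19), $\Psi\ge0$ everywhere. By (10), $\Psi=0$ on the support of every $\mu_v$. As $D\mu_v$ is a positive measure, it follows that $\langle\sigma_z,\Psi\rangle\ge0$.

Finally, $\Xi$ is $C/m$-Lipschitz, so $|\langle\sigma_z,\Xi\rangle|\le C\Lambda$ by (16). This proves (18).

**Step 4: The test field for $p>2$.** Now put
$$I_b(z,x)=\int_0^1\omega\big(b+s(x-b)-z\big)(x-b)\,ds,$$
so that $\operatorname{div}_zI_b=\omega(b-z)-\omega(x-z)$. Let $\theta_b:X\to[0,1]$ be 1-Lipschitz, equal to one within distance $2d$ of $(b,y_b)$, and zero beyond distance $3d$. The field $\varphi=\sum_b\theta_bI_b$ is $C$-Lipschitz in $(x,y)$ and vanishes for $|x-z|>4d$.

The function
$$\Psi=\omega(x-z)+\operatorname{div}_z\varphi=\Big(1-\sum_b\theta_b\Big)\omega(x-z)+\sum_b\theta_b\,\omega(b-z)$$
is bounded by $C$. By (10), it is constant on the unit ball around each point of $\operatorname{supp}\mu_v$. Only mass transported farther than distance one therefore contributes to $\langle D\mu_v-\mu_v,\Psi\rangle$.

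For $v=u+v_a$, Markov's inequality and (15) bound this mass by
$$(C\Lambda\tau m)^p\le(C\tau m^2)^2\le\tau.$$
Thus $|\langle\sigma_z,\Psi\rangle|\le C$, which proves (18).

**Step 5: Integration by parts.** Combine (17) and (18), and integrate against $\omega_m(z)\,dz$. We obtain
$$\log m\le C\Lambda+\int\omega_m(z)\langle\sigma_z,\operatorname{div}_z\varphi\rangle\,dz=C\Lambda-\sum_{i=1}^d\int\big\langle\partial_{z_i}(\omega_m\sigma_z),\varphi^i\big\rangle\,dz.$$
Since $\int|\nabla\omega_m|\le C/m$, estimate (16) bounds the last sum by $C\Lambda$ in absolute value. This proves (8) and the theorem. ∎

### C.3 Proof of Corollary 3

We first show that for $p=1$, Theorem 2 needs accuracy only on functions with $\alpha$-Hölder seminorm at most one, if $c$ may depend on $\alpha$. Apart from the constant functions, accuracy entered only through (9) and (14).

In (14), replace $h_0$ by $h_0*\omega_{\tau^2}$. This changes it by at most $C\tau^2m^{2d+2}\le\tau$ in $L^1$. In the rescaled units, $(h_0*\omega_{\tau^2})\circ\Phi^{-1}$ has supremum and Lipschitz constant at most $m^{C_2}$, where $C_2=C_2(d)$ is independent of $k$. In the original units, its $\alpha$-Hölder seminorm is therefore at most $2m^{C_2-k(1-\alpha)}$. This is at most one if we replace $k=d+4$ by a sufficiently large $k=k(d,\alpha)$. The rest of the proof is unchanged.

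Now let constants depend on $d,n,\alpha,\beta$. We may assume that $\Lambda\le\log N$. By rounding positions to a grid and masses to multiples of $1/N$, choose for each $\mu\in\mathcal P$ a measure $\Pi\mu\in\mathcal P_N$ with
$$W_1(\Pi\mu,\mu)\le CN^{-1/(d+n+1)}.$$
For $h$ as in the statement, an optimal coupling of the positions and Jensen's inequality give $W_1(\mathbf M_N(h),\gamma_h)\le2N^{-\alpha\beta}$.

Hence $D\circ\Pi$ satisfies the hypotheses of the modified Theorem 2 with $\varepsilon=N^{-c}$ for large $N$. It follows that $\Lambda\ge c\log N$. ∎

## D Proof of Proposition 1

In this appendix, $W_1$ is defined using the $\ell^1$ norm on $\mathbb R^{d+n}$. Changing to this norm and back costs at most a factor $d+n$ in the Lipschitz constant. It therefore suffices to approximate a $\Lambda$-Lipschitz decoder with an arbitrarily small increase in that constant. A test function is now 1-Lipschitz exactly when all its partial derivatives are bounded by one.

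**Step 1: Finitely many input moments.** Take a fine grid in $X$ with nodes $z_i$. Split each cell into simplices according to the ordering of its local coordinates, and let $\chi_i$ be the piecewise affine hat functions.

On each simplex, every partial derivative of $\sum_i\varphi(z_i)\chi_i$ is a difference quotient of $\varphi$ along a grid edge. By duality, the map
$$\mu\mapsto\sum_i\theta_i(\mu)\delta_{z_i},\qquad \theta_i(\mu)=\langle\mu,\chi_i\rangle,$$
is 1-Lipschitz. It is uniformly close to the identity when the grid is fine.

**Step 2: Finitely many output weights.** Partition $\Omega$ into small congruent cubes $Q$. Let $\chi_Q$ be the tensor products of one-dimensional hat functions at the cell centers, with the outermost hats continued as constants to the boundary. Then $\sum_Q\chi_Q=1$ and $\int\chi_Q=\lambda(Q)$. Let $\chi'_j$ be the multilinear hat functions of a fine grid $y_1,\dots,y_J$ in $Y$.

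For $\gamma\in\overline{\mathcal G}$, define
$$w_{Q,j}=\frac{\langle\gamma,\chi_Q\otimes\chi'_j\rangle}{\lambda(Q)},\qquad \nu_w=\sum_{Q,j}w_{Q,j}\,\lambda|_Q\otimes\delta_{y_j}.$$
Each $w_Q$ is a probability vector. The dual of $\gamma\mapsto\nu_w$ interpolates the cell averages of $\varphi(\cdot,y_j)$ multilinearly. So this map is also 1-Lipschitz and uniformly close to the identity.

Composing these maps with $D$ gives a $\Lambda$-Lipschitz map $\theta\mapsto w(\theta)$ between finite-dimensional polytopes, with the norms induced by $W_1$. After mixing in a small amount of the uniform vector, we may assume that $w_{Q,j}\ge2\eta$, where $\eta>0$ is as small as we wish.

We may also assume that $w(\theta)$ is piecewise affine. Indeed, precompose with a slight contraction of the simplex toward its center, mollify, and interpolate on a fine shape-regular triangulation. The first two operations do not increase the Lipschitz constant, and the third increases it by an arbitrarily small amount. All three preserve the convex constraints on $w$.

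**Step 3: From weights to functions.** For a probability vector $w$ with entries at least $2\eta$, define a path in $Y$ by
$$q_w(s)=y_1+\sum_{j<J}(y_{j+1}-y_j)\min\Big\{1,\frac{(s-w_1-\dots-w_j)_+}{\eta}\Big\},\qquad 0\le s\le1.$$
It has plateaus at the values $y_j$, joined by ramps of length $\eta$. Its law under Lebesgue measure is $\sum_jw_j\delta_{y_j}+\varsigma$. Here the signed measure $\varsigma$ does not depend on $w$ and has total variation at most $2J\eta$.

For two such vectors, matching plateaus and ramps gives an increasing piecewise affine bijection $\sigma$ of $[0,1]$ with
$$q_{w'}\circ\sigma=q_w,\qquad |\sigma'-1|\le|w-w'|_\infty/\eta. \tag{20}$$

Subdivide each $Q$ into cubes $B$ of side $1/M$, with lowest corners $x^B$. On $B\subset Q$, put
$$g_w(x)=q_{w_Q}\big(M(x_1-x_1^B)\big).$$
For a 1-Lipschitz $\varphi$, write $\varphi=\bar\varphi_B(y)+\widetilde\varphi(x,y)$ on $B\times Y$, where $\bar\varphi_B$ is the average over $x\in B$. The averages contribute exactly $\langle\nu_w+\lambda\otimes\varsigma,\varphi\rangle$ to $\langle\gamma_{g_w},\varphi\rangle$.

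The remainder satisfies $|\widetilde\varphi|\le d/M$ and $|\partial_{x_1}\widetilde\varphi|\le1$. Its contribution is at most $d/M$. By the substitution (20), this contribution changes by at most $(d+1)|w-w'|_\infty/(\eta M)$ when $w$ is replaced by $w'$.

To make $g_w$ continuous, clip each of its coordinates on $B$ to absolute value at most $M'\operatorname{dist}_\infty(x,\partial B)$. The resulting function $\widetilde g_w(x)$ takes values in $Y$ and is continuous and piecewise affine in $(w,x)$. It equals $g_w$ outside a fixed set of volume $O(M/M')$. Both functions are pointwise Lipschitz in $w$, with a constant independent of $M'$.

Choose $\eta$ small, then $M$ large, then $M'$ large. Since all norms on the space of weights are equivalent, the map $w\mapsto\gamma_{\widetilde g_w}-\nu_w$ then has arbitrarily small supremum and Lipschitz constant. Thus
$$\widehat h(\mu,x)=\widetilde g_{w(\theta(\mu))}(x)$$
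has the required accuracy and stability.

**Step 4: The transformer.** Let the first attention layer pass its input unchanged. A ReLU MLP then maps $(x,y)$ to $(x,(\chi_i(x,y))_i)$. One attention head, with zero query and key matrices and zero skip term, averages these features and returns $(x,\theta(\mu))$. A final ReLU MLP computes the continuous piecewise affine map $(x,\theta)\mapsto\widetilde g_{w(\theta)}(x)$. The resulting in-context map is $(x,\widehat h(\mu,x))$, as required. ∎
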